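# Additive Approximation Schemes and Hardness for the Dynamic Knapsack Problem under Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the knapsack problem in which each of $n$ items has an independent random size that is observed upon insertion, and the first overflow ends the process. Known relaxations are asymptotically tight in relative terms, but their absolute gaps need not vanish. We ask how small a polynomial-time method can make this gap when mean sizes are bounded below, and the value-to-mean ratios and $p$-th moments of the sizes are bounded above. For $p>2$ and uniformly aperiodic sizes, the greedy policy becomes optimal to within any absolute error $\epsilon$ if it holds back a bounded number of items and plays a bounded final stretch optimally. For explicitly listed integer distributions, this yields in polynomial time a policy and an upper bound that differ by at most $\epsilon$, although the optimal value may be of order $n$. For $1<p<2$ and explicitly listed integer distributions, we achieve a gap of $\epsilon n^{2-p}$ in polynomial time for every fixed $\epsilon>0$. We also prove that error $n^{2-p-\delta}$ is NP-hard for every $\delta>0$, even with aperiodic sizes.

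## 1 Introduction

The dynamic knapsack problem with stochastic item sizes is a basic model of sequential resource allocation. A decision maker tries items one at a time, learns each size only after committing to the item, and collects values until an item fails to fit. The dynamic program has exponentially many states, so the usual approach pairs a heuristic policy with a tractable upper bound. The gap between them measures what remains unknown about the instance.

Blado and Toriello [9] proved that the multiple-choice knapsack (MCK) bound and the greedy policy have a vanishing relative gap under moment and tail assumptions. They also observed that convergence deteriorates for power law sizes with few finite moments, and they concluded by asking for an efficient method with an $\epsilon$-optimality guarantee. This raises two questions. Can some polynomial-time method remove the remaining gap? And are heavy tails a weakness of particular relaxations, or an obstacle to all of them?

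We address both questions for the *absolute* gap, with item values of order one. Throughout, mean sizes are bounded below, while value-to-mean ratios and $p$-th moments are bounded above (Assumption 2.1). Running times refer to explicitly listed integer size distributions, and the capacity is never relaxed. Our contributions are the following.

i) For $p>2$ and uniformly aperiodic sizes (Assumption 3.1), the gap can be closed to any constant $\epsilon>0$ in polynomial time. The policy sets aside a few items, inserts the others greedily, and finishes with a small dynamic program. Neither the number of reserved items nor the capacity at which it switches depends on $n$.

ii) For $1<p<2$, the gap can be closed to $\epsilon n^{2-p}$ in polynomial time for each fixed $\epsilon>0$, without aperiodicity. This improves on the worst-case loss of the greedy policy by an arbitrary constant factor.

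iii) Both exponents are optimal. For every $p>1$ and $\delta>0$, it is NP-hard to estimate the optimal value within $n^{\max\{2-p,0\}-\delta}$, even for aperiodic sizes.

| Moment order | Gap implied by [4] | Polynomial time here | NP-hard |
|---|---|---|---|
| $1<p<2$ | $O(n^{1/p})$ | $\epsilon n^{2-p}$ | $n^{2-p-\delta}$ |
| $p=2$ | $O(\sqrt n)$ | $O(\log n)$ | $n^{-\delta}$ |
| $p>2$ | $O(n^{1/p})$; $O(1)$ for bounded sizes | $\epsilon$, if aperiodic | $n^{-\delta}$ |

For aperiodic sizes the second moment is therefore a computational threshold. Above it, the gap can be made arbitrarily small. Below it, every polynomial-time bound has a polynomially growing worst-case gap unless P = NP. We do not decide whether an arbitrarily small gap is achievable at $p=2$.

After reviewing related work, we set up the model and a baseline bound in Section 2. Section 3 presents the approximation schemes, Section 4 proves hardness, and Section 5 concludes. The proof of contribution ii) is in the appendix.

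### 1.1 Literature Review

Derman, Lieberman and Ross [11] studied exponentially distributed sizes. Dean, Goemans and Vondrák [10] gave constant-factor approximations for general distributions and proved PSPACE-hardness for some variants. A $(2+\epsilon)$-approximation is known [6, 14], as are $(1+\epsilon)$-approximations that enlarge the capacity by a factor $1+\epsilon$ [7, 12]; see [5] for a recent account. When the optimal value is of order $n$, all of these guarantees allow an absolute error of order $n$.

The MCK bound was introduced in [8] and analyzed in [9], whose estimates give an $O(\sqrt n)$ gap. The closest result to ours is by Balseiro and Brown [4]. Using a penalized perfect information relaxation, they bound the loss of the greedy policy by $\max_i c_i+\mathsf E[\max_i c_iA_i/\mathsf EA_i]$, where $c_i$ and $A_i$ are the value and size of item $i$. Our baseline, Proposition 2.3, combines their argument with an overshoot estimate in the style of Lorden [13]. Absolute regret has also been studied in the different model where items arrive over time and reveal their sizes before acceptance, e.g. [1].

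Several ingredients come from elsewhere. Limiting the number of attempts is used in [10], and rounding distributions to finitely many types in [7, 12]. The principle that a greedy rule errs mainly near the end underlies the core of a deterministic knapsack [3] and turnpike results in stochastic scheduling [17]. The coupling in Lemma 3.3 is Mineka's [15].

## 2 Problem Formulation and Preliminaries

An instance has capacity $b$ and items $N=\{1,\dots,n\}$, with values $c_i\ge0$ and independent sizes $A_i\ge0$. The optimal expected value with remaining items $M$ and remaining capacity $s$ satisfies

$$v(M,s)=\max_{i\in M}\mathsf E\big[c_i\mathbf 1\{A_i\le s\}+v(M\setminus i,s-A_i)\big],\tag{1}$$

with $v(M,s)=0$ if $M=\varnothing$ or $s<0$. Let $v^*=v(N,b)$. The function $v$ is nondecreasing in both arguments, and adding items of value zero does not change it.

**Notation.** Let $\mu_i=\mathsf EA_i$ and $r_i=c_i/\mu_i$. Items are indexed so that $r_1\ge\dots\ge r_n$, and the *greedy policy* attempts them in this order. We write $H_r=\{i:r_i\ge r\}$, $a(U)=\sum_{i\in U}a_i$ for a vector $a$, and $x^\pm=\max\{\pm x,0\}$. Fix rational numbers $p>1$, $K\ge1$ and $0<\gamma<1$. The letter $C$ denotes constants that depend only on these three numbers and may change between occurrences. We always take $0<\epsilon<1$.

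**Assumption 2.1.** Every item satisfies $r_i\le1$, $\mu_i\ge\gamma$ and $\mathsf EA_i^p\le K$.

This assumption is in force throughout. It implies $c_i\le\mu_i\le K$ and

$$\mathsf P(A_i>x)\le Kx^{-p},\qquad \mathsf E[A_i;A_i>x]\le Kx^{1-p}.\tag{2}$$

Let $U$ be the set of items a policy has attempted by a stopping time. Given the history, the other sizes keep their original joint law. The event $\{i\in U\}$ is independent of $A_i$, so

$$\mathsf E\,c(U)=\mathsf E\sum_{i\in U}r_iA_i.\tag{3}$$

An instance is *explicit* if $b$ and all sizes are integers, values are rational, and each distribution is given as a finite list of sizes and rational probabilities. An algorithm *closes the gap to $\Delta$* if it returns a number $\bar v\ge v^*$ and a policy of value at least $\bar v-\Delta$. The policy's decisions must be computable within the algorithm's time bound.

If $b>K^2n^2/\epsilon$, any ordering earns at least $c(N)-\epsilon$ by Markov's inequality. Our algorithms may therefore assume $b\le K^2n^2/\epsilon$. In particular, they can evaluate a fixed ordering exactly by convolution.

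**Lemma 2.2.** *Consider any adaptive rule for attempting items.*

*(a) The expected number of attempts that begin while the cumulative size lies in a given interval of length $x$ is at most $C(1+x)$. In particular, $\mathsf P(A(F)\le x)\le C(1+x)/|F|$ for each nonempty set $F$.*

*(b) Let $p>2$, and suppose attempts begin only while the cumulative size is at most $z$. Let $O$ be the positive part of the final cumulative size minus $z$. Then $\mathsf EO\le C$, and for $x\ge1$,*
$$x\,\mathsf P(O>x)+\mathsf E(O-x)^+\le Cx^{2-p}.$$

*Proof.* Hölder's inequality gives $\gamma/2\le\mathsf E[A_i;A_i\ge\gamma/2]\le K^{1/p}\mathsf P(A_i\ge\gamma/2)^{1-1/p}$. Each attempt thus has size at least $\gamma/2$ with conditional probability at least $1/C$. At most $\lfloor2x/\gamma\rfloor+1$ such attempts begin in the interval. This proves the first claim of (a), and the second follows from Markov's inequality.

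For (b), consider an attempt that begins at a distance in $[j,j+1)$ from $z$. By (2), it contributes at most $K\min\{1,j^{1-p}\}$ to $\mathsf EO$, at most $K(j+x)^{-p}$ to $\mathsf P(O>x)$, and at most $K(j+x)^{1-p}$ to $\mathsf E(O-x)^+$. Sum over $j\ge0$ using (a). □

### 2.1 Fractional Bound

For a vector $a$ of sizes, the fractional knapsack value with item values $r_ia_i$ is

$$W_a(M,s)=\max\Big\{\sum_{i\in M}r_iz_i:\ z(M)\le s^+,\ 0\le z\le a\Big\}=\int_0^1\min\{a(M\cap H_r),s^+\}\,dr.$$

Let $w(M,s)=\mathsf EW_A(M,s)$ and $\Gamma(x)=1+\sum_{1\le j\le x}j^{1-p}$. As $n$ grows, $\Gamma(n)$ is of order $n^{2-p}$, $\log n$ or $1$ according as $p<2$, $p=2$ or $p>2$.

**Proposition 2.3.** *For $s\ge0$, the greedy policy earns at least $w(M,s)-K$ from state $(M,s)$, and*
$$v(M,s)\le w(M,s)+C\,\Gamma(\min\{|M|,s\}).$$

*Proof.* A policy with attempted set $U$ has value between $\mathsf Ec(U)-K$ and $\mathsf Ec(U)$. For the greedy policy, $\sum_{i\in U}r_iA_i\ge W_A(M,s)$, so (3) gives the first claim.

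For any policy, $\sum_{i\in U}r_iA_i\le W_A(M,s)+(A(U)-s)^+$. An attempt made with remaining capacity in $[j,j+1)$ contributes at most $K\min\{1,j^{1-p}\}$ to the expectation of the last term. By Lemma 2.2(a), attempts with $j\le\min\{|M|,s\}$ contribute at most $C\Gamma(\min\{|M|,s\})$. Other attempts occur only if $s>|M|$, and they contribute at most $K|M|^{2-p}\le K\Gamma(|M|)$. □

## 3 Approximation Schemes

We begin with $p>2$. The tail assumption of [9], a uniformly bounded mean residual size, implies exponential tails and so belongs to this case. We add a quantitative form of the aperiodicity condition of renewal theory.

**Assumption 3.1.** One of the following holds.

(a) The capacity and all sizes are integers, and $\sum_k\min\{\mathsf P(A_i=k),\mathsf P(A_i=k+1)\}\ge\gamma$ for all $i$.

(b) Each $A_i$ has a density $f_i\le1/\gamma$ with $\int\min\{f_i(t),f_i(t+d)\}\,dt\ge\gamma$ for all $d\in[0,1]$.

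Until Section 3.1 we assume $p>2$ and Assumption 3.1. In case (a), all capacities below are integers. Quantities said to depend only on $\epsilon$ or $B$ may also depend on $p,K,\gamma$.

Let $d\in(0,1]$, with $d=1$ in case (a). There are random variables $A,A'$, each distributed as $A_i$, such that

$$\mathsf P(A-A'=d)=\mathsf P(A-A'=-d)=\gamma/2,\qquad \mathsf P(A=A')=1-\gamma.\tag{4}$$

To construct them, draw $t$ from the normalized overlap in Assumption 3.1. Output $(t,t+d)$ or $(t+d,t)$, each with probability $\gamma/2$. Otherwise output a common draw from the remaining mass.

Given a set $R$ and a threshold $B$, the *reserve policy* attempts the items of $N\setminus R$ in greedy order, as long as some remain and the remaining capacity exceeds $B$. It then acts optimally with all remaining items. Its analysis rests on three lemmas. The first shows that few items matter at bounded capacity.

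**Lemma 3.2.** *Given $B$ and $\epsilon$, there are integers $T,L$ depending only on them, and a partition of $N$ into at most $T$ classes, with the following property. For $M\subseteq N$, let $\ker M$ contain the $L$ most valuable items of $M$ in each class, or all of them if there are fewer. If $\phi:\ker M\to N$ is a class-preserving injection with $c_{\phi(i)}\ge c_i-\epsilon/L$, then*
$$v(\phi(\ker M),s)\ge v(M,s)-3\epsilon\qquad\text{for all }s\le B.$$

*Proof.* Let $v^k$ be the optimal value when at most $k$ attempts are allowed. By Lemma 2.2(a), every state with capacity at most $B$ has value at most $C(1+B)$, and more than $L$ attempts occur with probability at most $C(1+B)/L$. Choose $L$ so that $v-v^L\le C(1+B)^2/L\le\epsilon$ on these states.

Let $\eta=\epsilon/(2KL^2)$. Choose the classes so that distribution functions within a class differ by at most $\eta$ on $[0,B]$. Boundedly many classes suffice, because these functions are determined by their values at integers in case (a) and are $1/\gamma$-Lipschitz in case (b).

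Replace every distribution by a representative of its class. In the recursion for $v^k$, the integrand $a\mapsto c_i\mathbf 1\{a\le s\}+v^{k-1}(M\setminus i,s-a)$ is nonincreasing, lies in $[0,kK]$, and vanishes for $a>B$. Changing the law of $a$ within a class therefore changes its expectation by at most $kK\eta$. By induction, $v^L$ changes by at most $KL^2\eta=\epsilon/2$.

After this replacement, it is optimal to use the items of each class in decreasing order of value, so only $\ker M$ matters for $v^L$. Substituting the images under $\phi$ loses at most $\epsilon$. Restoring the true distributions loses at most another $\epsilon/2$. □

The second lemma shows that surplus capacity can be converted into value with almost no waste, even though a policy cannot choose where it lands.

**Lemma 3.3.** *For every $\epsilon$ there is $B_0$ such that, for every $B$, there is $m$ with the following property. Let $Q,F$ be disjoint, $|F|\ge m$, and $r_i\ge\rho\ge0$ for all $i\in F$. Then*
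$$v(Q\cup F,s+x)\ge v(Q,s)+\rho x-\epsilon\qquad\text{for } s\ge B_0,\ 0\le x\le B.$$
*Here $B_0$ depends only on $\epsilon$, and $m$ only on $\epsilon$ and $B$.*

*Proof.* It suffices to obtain error $C\epsilon$. Split $F$ into halves $F_1,F_2$. By Proposition 2.3, $|v-w|\le C$. The function $w$ is 1-Lipschitz in capacity, and it is superadditive over disjoint item sets and nonnegative capacities. Also $w(F_2,y)\ge\rho y-Cy(1+y)/|F_2|$ for $y\ge0$, by Lemma 2.2(a). Hence, for any prescribed $\bar y$ and sufficiently large $m$,

$$v(Q'\cup F_2,s'+y)\ge v(Q',s')+\rho y-y^--(s')^--C\tag{5}$$

for all $Q'\subseteq Q$, all real $s'$ and all $y\le\bar y$. Fix an integer $X$ with $X^{2-p}\le\epsilon$.

*Step 1: $x\le X$.* We couple two runs. The first starts at $(Q,s)$ and acts optimally. The second starts at $(Q\cup F_2,s+x)$ and attempts the same items. If $Q$ is exhausted, both use fictitious items of value zero distributed as $A_1$. Both runs continue formally at negative capacity, earning nothing.

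Let $y$ be the second run's capacity minus the first's. When $y>0$, couple the next sizes by (4) with $d=\min\{y,1\}$. When $y=0$, use equal sizes. Then $y$ is a nonnegative martingale, so it reaches $Z=\lceil X/\epsilon\rceil$ or more with probability at most $\epsilon$. From any point below $Z$, it is absorbed at zero within $Z$ steps with probability at least $(\gamma/2)^Z$. So there is $t_0$, depending only on $\epsilon$, such that after $t_0$ steps
$$\mathsf P(y\ne0)\le2\epsilon,\qquad \mathsf Ey=x,\qquad y\le X+t_0.$$
We set $\bar y=\max\{B,X+t_0\}$.

Let $(Q',s')$ be the first run's state at that time. Recursion (1) holds with equality along the first run and gives a lower bound along the second. Since $y\ge0$ throughout, the second run collects every reward that the first does. At time $t_0$, use monotonicity of $v$ if $y=0$, and (5) otherwise. This gives
$$v(Q\cup F_2,s+x)\ge v(Q,s)+\rho x-C\epsilon-\mathsf E(s')^-.$$
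By (2), $\mathsf E(s')^-\le t_0K(s/t_0)^{1-p}$. Choose $B_0$ so that this is at most $\epsilon$ for $s\ge B_0$.

*Step 2: $X<x\le B$.* Attempt items of $F_1$ until the surplus $y=x-(\text{cumulative size})$ is at most $X$ or $F_1$ is exhausted. A failure requires $y<0$, so by (3) these attempts earn at least $\rho\,\mathsf E(x-y)-K\mathsf P(y<0)$. Then apply Step 1 if $y\in[0,X]$, and (5) otherwise. We obtain
$$v(Q\cup F,s+x)\ge v(Q,s)+\rho x-C\epsilon-C\,\mathsf P(y\notin[0,X])-\mathsf Ey^-.$$
By Lemma 2.2, $\mathsf P(y<0)+\mathsf Ey^-\le CX^{2-p}\le C\epsilon$. Also $\mathsf P(y>X)\le C(1+B)/|F_1|\le\epsilon$ for large $m$. □

The third lemma shows that the ratio at which a greedy run ends is insensitive to bounded perturbations.

**Lemma 3.4.** *Consider an infinite sequence of items $j_1,j_2,\dots$ with nonincreasing ratios, and let $S_k$ be the total size of the first $k$. For $z>0$, let $\rho(z)=r_{j_k}$ for the first $k$ with $S_k\ge z$. For each fixed $y>0$,*
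$$\mathsf E[\rho(z-y)-\rho(z+y)]\to0\quad\text{as }z\to\infty,$$
*uniformly over sequences satisfying Assumptions 2.1 and 3.1.*

*Proof.* The expectation equals
$$\sum_k(r_{j_k}-r_{j_{k+1}})\,\mathsf P(z-y\le S_k<z+y)\le\sup_k\mathsf P(|S_k-z|\le y).$$
We use the Kolmogorov–Rogozin inequality [16]: if $k$ independent variables each put mass at most $1-\alpha$ on every closed interval of length $1/2$, their sum puts mass at most an absolute constant times $(\alpha k)^{-1/2}$ on every such interval. By (4) with $d=1$, we may take $\alpha=\gamma/2$. Together with Markov's inequality,
$$\mathsf P(|S_k-z|\le y)\le\min\{C(1+y)k^{-1/2},\ Kk/(z-y)\}.$$
The supremum of this bound over $k$ tends to zero. □

**Theorem 3.5.** *Let $p>2$. For every $\epsilon$ there is $B^*=B^*(\epsilon,p,K,\gamma)$ with the following property. Every instance satisfying Assumptions 2.1 and 3.1 has a set $R$ with $|R|\le B^*$ for which the reserve policy with threshold $B^*$ earns at least $v^*-\epsilon$.*

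*Proof.* It suffices to obtain error $C\epsilon$. It also suffices to do so for some constant threshold $B$ and all sufficiently large $b$. Indeed, raising the threshold cannot lower the policy's value, and the policy is optimal when the threshold is at least $b$.

*The reserve.* Take an integer $B_0$ as in Lemma 3.3, large enough that $B_0^{2-p}\le\epsilon$. Apply Lemma 3.2 with capacity $2B_0$ to obtain $T$, $L$ and the classes. Refine the classes so that values, and also means, differ by at most $\epsilon/(TL)$ within each refined class. Let $R$ contain any $L$ items of each refined class, or all of them if there are fewer. Then $|R|\le\bar R$ for a number $\bar R\ge 1$ depending only on $\epsilon$. Choose an integer $B$ with
$$B\ge4K\bar R,\qquad B/2-2B_0\ge K^2\bar R^2/\epsilon,\qquad B^{2-p}\le\epsilon,$$
and let $m$ be given by Lemma 3.3.

List $N\setminus R$ in greedy order, and append infinitely many fictitious items of value zero distributed as $A_1$. In the notation of Lemma 3.4, put $z=b-B$, let $\kappa$ be the first index with $S_\kappa\ge z$, and let $\rho=\rho(z)$. Define
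$$\Lambda=\rho b+\sum_{i\in N}(r_i-\rho)^+A_i,\qquad u_\rho(Q,s)=v(Q,s)-\rho s-\sum_{i\in Q}(c_i-\rho\mu_i)^+,$$
$$\Phi(\rho)=\sup\{u_\rho(Q,s):Q\subseteq R,\ B_0\le s\le2B_0\}.$$
Note that $-B_0\le\Phi(\rho)\le K\bar R$. We compare both $v^*$ and the policy's value with $\mathsf E[\Lambda+\Phi(\rho)]$.

*Upper bound on $v^*$.* Run an optimal policy on the same realized sizes, continuing with fictitious items if necessary, until the remaining capacity $s$ is at most $2B_0$. Let $U$ be the attempted set and $Q_0=\ker(N\setminus U)$. On every sample path,

$$\sum_{i\in U}r_iA_i\le\rho(b-s)+\sum_{i\in U}(r_i-\rho)^+A_i\le\Lambda-\rho s-\sum_{i\in Q_0}(r_i-\rho)^+A_i.\tag{6}$$

We claim that for large $b$,

$$\mathsf E\sum_{i\in Q_0}(r_i-\rho)^+A_i\ge\mathsf E\sum_{i\in Q_0}(c_i-\rho\mu_i)^+-\epsilon.\tag{7}$$

Replace the sizes in $Q_0$ by independent copies $A_i'$, and let $\tilde\rho$ be the resulting value of $\rho(z)$. Given the optimal policy's history, $\tilde\rho$ has the same law as $\rho$ and is independent of $(A_i)_{i\in Q_0}$. So if $\rho$ is replaced by $\tilde\rho$ on the left of (7), the two expectations are equal.

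Let $Y=A(Q_0)+A'(Q_0)$. When $Y\le y$, both $\rho$ and $\tilde\rho$ lie in $[\rho(z+y),\rho(z-y)]$. The replacement therefore changes the left side by at most
$$\mathsf E[Y;Y>y]+y\,\mathsf E[\rho(z-y)-\rho(z+y)].$$
Since $\mathsf EY^p\le(2TL)^pK$, a constant $y$ makes the first term at most $\epsilon/2$. Lemma 3.4 does the same for the second term when $b$ is large. This proves (7).

There is an injection of $Q_0$ into $R$ that preserves refined classes; call its image $Q$. Lemma 3.2 gives $v(N\setminus U,s)\le v(Q,s)+3\epsilon$. The sums of $(c_i-\rho\mu_i)^+$ over $Q_0$ and over $Q$ differ by at most $2\epsilon$. Hence (3), (6) and (7) give
$$v^*\le\mathsf E[\Lambda+u_\rho(Q,s)]+6\epsilon.$$

If $s\ge B_0$, then $u_\rho(Q,s)\le\Phi(\rho)$. In all cases $w(Q,s)\le\rho s^++\sum_{i\in Q}(c_i-\rho\mu_i)^+$, so Proposition 2.3 gives $u_\rho(Q,s)\le C+s^-\le\Phi(\rho)+B_0+C+s^-$. By Lemma 2.2(b), $(B_0+C)\mathsf P(s<B_0)+\mathsf Es^-\le CB_0^{2-p}$. Therefore

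$$v^*\le\mathsf E[\Lambda+\Phi(\rho)]+C\epsilon.\tag{8}$$

*Lower bound on the policy's value.* We may let the greedy phase use fictitious items, since this cannot increase the value. That phase then ends with capacity $s_1=b-S_\kappa\le B$. The unattempted items include $R$ and the next $m$ items $F$ of the sequence, whose ratios are at least $\rho'=r_{j_{\kappa+m}}$. On every sample path,
$$\sum_{k\le\kappa}r_{j_k}A_{j_k}=\Lambda-\rho s_1-\sum_{i\in R}(r_i-\rho)^+A_i.$$
The sizes in $R$ are independent of $\rho$. So the policy earns at least $\mathsf E[\Lambda+\Xi]-K\mathsf P(s_1<0)$, where
$$\Xi=v(R\cup F,s_1)-\rho s_1-\sum_{i\in R}(c_i-\rho\mu_i)^+.$$

Condition on a greedy phase with $s_1\ge B/2$, and fix a pair $(Q,s)$ from the definition of $\Phi$. One possible continuation first inserts $R^+=\{i\in R\setminus Q:r_i>\rho\}$. Let $x=s_1-s-A(R^+)$. If $x\ge0$, all these items fit and Lemma 3.3 applies with ratio $\rho'$. Since $c(R^+)+v(Q,s)\le K\bar R$ and $\mathsf P(x<0)\le K\bar R/(B/2-2B_0)$, we get
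$$v(R\cup F,s_1)\ge c(R^+)+v(Q,s)+\rho'\big(s_1-s-\mu(R^+)\big)-2\epsilon.$$
Rearranging and taking the supremum over $(Q,s)$ gives $\Xi\ge\Phi(\rho)-2\epsilon-B(\rho-\rho')$.

If $s_1<B/2$, then $\Xi\ge-B/2-K\bar R\ge\Phi(\rho)-B$. By Lemma 2.2(b), $(B+K)\mathsf P(s_1<B/2)\le C\epsilon$.

Finally, $\mathsf E(S_{\kappa+m}-z)\le C+Km$, so for every fixed $y>0$ and $z>y$,
$$\mathsf E(\rho-\rho')\le(C+Km)/y+\mathsf E[\rho(z-y)-\rho(z+y)].$$
By Lemma 3.4, this is at most $\epsilon/B$ for a suitable constant $y$ and all large $b$. The policy thus earns at least $\mathsf E[\Lambda+\Phi(\rho)]-C\epsilon$. Comparison with (8) completes the proof. □

**Corollary 3.6.** *Let $p>2$. For explicit instances satisfying Assumptions 2.1 and 3.1(a), the gap can be closed to $\epsilon$ in time $f(\epsilon)$ times a fixed polynomial in the input length, for some function $f$.*

*Proof.* The set $R$ is found by rounding. If the greedy phase exhausts $N\setminus R$, solve (1) on $R$, with $2^{|R|}(b+1)$ states. Otherwise the remaining capacity is at most $B^*$. In that case, solve (1) on the kernel of the remaining items given by Lemma 3.2 for capacity $B^*$. This kernel has bounded size, and using it loses at most $3\epsilon$.

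The greedy phase ends in one of polynomially many states, whose probabilities are computed by convolution. We thus obtain the exact value $V$ of a policy with $v^*\le V+4\epsilon$. Now rescale $\epsilon$. □

**Remark 3.7.** The greedy policy alone does not achieve this. Suppose all ratios equal 1, with an ample supply of sizes uniform on $\{1,2\}$ and of sizes uniform on $\{3,4\}$. By (3) and the renewal theorem, using only the first kind earns $b-1/6+o(1)$, and using only the second earns $b-17/14+o(1)$. An arbitrarily small change of values makes the greedy policy choose the second kind.

Theorem 3.5 also fails without Assumption 3.1. Take $b=2k+1$ and all ratios equal to 1, with $k$ items of size 2 followed by $k$ items of size $2+\mathrm{Bernoulli}(1/k)$. At most $k$ items fit, so a reserve policy with bounded parameters earns at most $2k+O(1/k)$. Using the random items until the first size 3, and then the deterministic ones, earns $2k+1-1/e+o(1)$.

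### 3.1 The Heavy-Tailed Regime

For $p<2$, the greedy policy can lose $\Omega(n^{2-p})$. Take $b=k$ and all ratios equal to 1, with $k$ items of size 1 followed by $k$ items of size $1+2k\cdot\mathrm{Bernoulli}(k^{-p})$. The greedy policy earns $k$. By (3), using the second kind earns $k+\Omega(k^{2-p})$.

This loss comes from rare sizes comparable to the whole capacity, so a bounded final phase cannot recover it. A different scheme can.

**Theorem 3.8.** *Let $1<p<2$ and fix $\epsilon>0$. For explicit instances satisfying Assumption 2.1, the gap can be closed to $\epsilon n^{2-p}$ in polynomial time.*

The policy follows a precomputed list until the list ends or a very large size appears, and then turns greedy. The degree of the polynomial depends on $\epsilon$. Appendix A contains the proof.

### 3.2 Case Study: Power Law Sizes

The experiments in [9] include the tails $(2a_i/(s+2a_i))^3$ and $(a_i/(s+a_i))^2$. Suppose the $a_i$ lie in a fixed compact subset of $(0,\infty)$ and the ratios are at most 1.

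The first family has bounded moments of every order below 3. Its densities are bounded and decreasing, so the overlap in Assumption 3.1(b) equals $\mathsf P(A_i>d)$ and is bounded below. Theorem 3.5 therefore applies. The same reasoning covers exponential sizes.

The second family has bounded moments only of orders below 2, and [9] left open whether its relative MCK gap tends to zero. The next estimate shows that it does whenever $v^*=\Omega(n)$.

**Proposition 3.9.** *For $1<p\le2$, the MCK bound exceeds the value of the greedy policy by at most $Cn^{1/p}$.*

*Proof.* The MCK bound [8] is the minimum of $\rho b+\lambda+\sum_i\pi_i$ over nonnegative variables satisfying
$$\rho\,\mathsf E\min\{A_i,s\}+\lambda\,\mathsf P(A_i>s)+\pi_i\ge c_i\mathsf P(A_i\le s),\qquad i\in N,\ s\in[0,b].$$
Let $\rho\in[0,1]$ be an optimal multiplier for $W_\mu(N,b)$, let $\lambda=n^{1/p}$, and let $\pi_i=(c_i-\rho\mu_i)^++K\lambda^{1-p}$. This solution is feasible by (2), because $(A_i-s)^+\le\lambda\mathbf 1\{A_i>s\}+(A_i-\lambda)^+$. Its value is $W_\mu(N,b)+(1+K)n^{1/p}$.

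Independent centered variables satisfy $\mathsf E|\sum X_i|^p\le2\sum\mathsf E|X_i|^p$ for $1\le p\le2$ [2]. Hence $W_\mu(N,b)-w(N,b)\le\sup_r\mathsf E|A(H_r)-\mu(H_r)|\le Cn^{1/p}$. Now apply Proposition 2.3. □

## 4 Hardness of Approximation

We construct instances in which all items fit, with overwhelming probability, unless one of them takes a rare, very large size. The loss from such an event depends on how many items remain and on how many of those are cheap. Minimizing the expected loss is a sequencing problem, in which we encode 3SAT.

### 4.1 A Sequencing Problem

Consider a formula with $d$ variables and $u$ clauses, none containing complementary literals. For an integer $\ell\ge3$, put
$$h=u\ell,\qquad m=27d,\qquad n=mh,\qquad Y=n/3.$$
There are $Y$ *low* items and $2Y$ *high* items. Given an ordering, let $t_i$ count the items from $i$ to the end, including $i$, and let $y_i$ count the low items among them. The cost of the ordering is

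$$\mathrm{Cost}=\sum_i\big[g_i(t_i)-\tfrac12g_i(y_i)\big],\tag{9}$$

for functions $g_i$ on $[0,n]$ that we now define.

For $k=1,\dots,3d$, the $k$-th *$y$-zone* is the open interval of length $3h$ starting at $3(k-1)h$. The $k$-th *$t$-zone* is the open interval of length $3h$ starting at $Y+6(k-1)h$. For each variable $x_j$, introduce an *anchor* symbol $\alpha_j$ and label the zones as follows.

| Zone index | $3j-2$ | $3j-1$ | $3j$ |
|---|---|---|---|
| $y$-zone label | $\alpha_j$ | $x_j$ | $\neg x_j$ |
| $t$-zone label | $\alpha_j$ | $\neg x_j$ | $x_j$ |

The *bump* of a zone is the continuous function that vanishes outside the zone, equals $h$ on its middle third, and is linear on each outer third.

Form disjoint groups of $\ell$ low items, one for each clause and one for each anchor. This is possible because $(u+d)\ell\le Y$. A clause group carries the clause's literals as labels, and an anchor group carries its anchor. For a grouped item $i$, let $\varphi_i$ be the sum of the bumps of the $y$-zones with its labels, minus the sum of the bumps of the $t$-zones with its labels. For other low items, let $\varphi_i=0$.

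Let $G(0)=0$, and let $G$ have slope $(2(m-k)+1)/(4m)$ on the $k$-th *cell* $[(k-1)h,kh]$, for $k=1,\dots,m$. For low items, set $g_i=G+\varphi_i/(4m)$. For high items, set $g_i=g$, where $g(z)=z$ on $[0,Y]$ and $g$ continues with slope $1/2+G'$ on $[Y,n]$.

Each $g_i$ is linear on cells, with slopes in $[0,1]$. These slopes are nonincreasing: for low items, $4mG'$ drops by 2 between cells while $\varphi_i'$ rises by at most 2. Thus

$$g_i(z)=\mathsf E\min\{J_i,z\},\qquad 0\le z\le n,\tag{10}$$

where $J_i\in\{0,h,\dots,mh\}$ and $\mathsf P(J_i\ge kh)$ is the slope of $g_i$ on cell $k$.

**Lemma 4.1.** *There is a number $C_0$, computable in time polynomial in $n$, such that the minimum cost equals $C_0$ if the formula is satisfiable and is at least $C_0+n^2/(8um^3)$ otherwise.*

*Proof.* Let $\psi(t)=g(t)-t/2-G(t)$. This function increases on $[0,Y]$ and is constant afterward. Since $y_i\le Y$, a high item contributes $G(t_i)+\psi(t_i)+(t_i-y_i)/2$ to (9).

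In every ordering, $t_i$ runs through $1,\dots,n$ over all items, $y_i$ runs through $1,\dots,Y$ over low items, and $t_i-y_i$ runs through $1,\dots,2Y$ over high items. Collecting the terms that do not depend on the ordering into $C_0$, we obtain

$$\mathrm{Cost}=C_0+\sum_{i\text{ low}}\big[\psi(Y)-\psi(t_i)\big]+\frac1{4m}\sum_{i\text{ grouped}}\Big[\big(h+\varphi_i(t_i)\big)+\tfrac12\big(h-\varphi_i(y_i)\big)\Big].\tag{11}$$

Every bracket is nonnegative.

Suppose the formula is satisfiable. Select every anchor and every true literal. The $t$-zone of a label is a translate of its $y$-zone. The translation is $Y+9h(j-1)$ for $\alpha_j$ and $\neg x_j$, and it is $Y+9hj$ for $x_j$. Along the selected $y$-zones, these translations are nondecreasing and lie in $[Y,2Y]$. Extend them to a nondecreasing integer function $o:\{1,\dots,Y\}\to[Y,2Y]$.

Put low items in the positions $t=y+o(y)$ and high items elsewhere. Place each anchor group in the middle third of its $y$-zone. Place each clause group in the middle third of the $y$-zone of one of its true literals. There is room, since a middle third holds at least $h=u\ell$ items. All brackets in (11) then vanish.

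Conversely, suppose the cost is less than $C_0+\ell h/(8m)=C_0+n^2/(8um^3)$. Then each group has a *witness* whose bracket in the last sum of (11) is less than $h/2$. For a witness, $\varphi_i(t_i)<0<\varphi_i(y_i)$. So $t_i$ lies in a $t$-zone and $y_i$ in a $y$-zone, each bearing one of the group's labels.

Low items are ordered in the same way by $y_i$ as by $t_i$. Suppose a clause witness has a $y$-zone belonging to variable $j$. It lies above the witness of $\alpha_j$ and, if $j<d$, below that of $\alpha_{j+1}$. Its $t$-zone therefore also belongs to variable $j$. The clause contains only one literal of that variable, so both zones bear this literal.

Two witnesses cannot select $x_j$ and $\neg x_j$, because those labels occur in opposite orders on the two axes. The selected literals are thus consistent, and they satisfy every clause. □

### 4.2 The Knapsack Instance

Give low items value $1/2$ and high items value 1. Let
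$$A_i=\xi_i+\chi_iJ_i,\qquad q=1/\lceil n^p\rceil,\qquad D=\lceil n^{2/3}\rceil,\qquad b=n+D.$$
Here $\xi_i$ is uniform on $\{0,1,2\}$, $\chi_i$ is Bernoulli with mean $q$, $J_i$ is as in (10), and all these variables are independent.

We have $\mu_i\ge1$, and Minkowski's inequality gives $\mathsf EA_i^p\le3^p$. Adding an independent integer variable cannot reduce the overlap in Assumption 3.1(a). So Assumptions 2.1 and 3.1(a) hold with $\gamma=2/3$ and any $K\ge3^p$.

**Lemma 4.2.** $c(N)-v^*=q\big[\min\mathrm{Cost}+O(n^{5/3}+n^{3-p})\big]$, *where the implied constant depends only on $p$.*

*Proof.* Extend each run of a deterministic policy to an ordering of all items, by appending unattempted items in index order. The $\xi_i$ read along this ordering are independent and uniform. Let $\mathcal G$ be the event that all partial sums of $\xi_i-1$ along it lie in $[-D,D]$. Hoeffding's inequality gives $\mathsf P(\mathcal G^c)\le2ne^{-D^2/(2n)}$, so $n\mathsf P(\mathcal G^c)=O(q)$. Let $E_i$ be the event that $\chi_i=1$ and all other $\chi_j$ vanish.

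Among $t$ items of which $y$ are low, the $k$ cheapest have total value $k-\frac12\min\{k,y\}$. This is nondecreasing and 1-Lipschitz in $k$. For $(t,y)=(t_i,y_i)$ and $k=\min\{J_i,t_i\}$, it equals
$$\lambda_i=\min\{J_i,t_i\}-\tfrac12\min\{J_i,y_i\}.$$
By (10), $\sum_i\mathsf E\lambda_i=\mathrm{Cost}$ for any fixed ordering.

For the lower bound, take an optimal policy. Define $t_i,y_i$ from the ordering it would produce if all $\chi_j$ were zero. That ordering depends only on $\xi$. On $E_i\cap\mathcal G$, the actual run agrees with it up to and including the attempt of $i$, and all earlier items fit. Let $k\le t_i$ be the number of items that are not successfully inserted. If $k<t_i$, then $i$ fits, so $n-k-D+J_i\le b$. In either case $k\ge\min\{J_i,t_i\}-2D$, and the lost value is at least $\lambda_i-2D$. Therefore
$$c(N)-v^*\ge q(1-q)^{n-1}(\min\mathrm{Cost}-2nD)-n\mathsf P(\mathcal G^c).$$
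Since $0\le\mathrm{Cost}\le n^2$ and $q\le n^{-p}$, this is the required lower bound.

For the upper bound, follow a minimum-cost ordering until a size greater than 2 appears. Then attempt the remaining items in decreasing order of value. On $\mathcal G$, nothing is lost if all $\chi_j$ vanish. On $E_i\cap\mathcal G$, the first $n-J_i$ items fit, as do all items before $i$. Hence $k\le\min\{J_i,t_i\}$. The lost items are either all $t_i$ items or the $k$ cheapest of those after $i$, so their value is at most $\lambda_i+1$. Two or more $\chi_j$ equal 1 with probability at most $(nq)^2$. Thus
$$c(N)-v^*\le q(\min\mathrm{Cost}+n)+n^3q^2+n\mathsf P(\mathcal G^c).\qquad\square$$

**Theorem 4.3.** *Let $p>1$, $\delta>0$ and $\theta=\max\{2-p,0\}$. Consider explicit instances satisfying Assumptions 2.1 and 3.1(a), with $K\ge3^p$ and $\gamma\le2/3$. It is NP-hard to estimate $v^*$ within absolute error $n^{\theta-\delta}$. A polynomial-time policy that always earns at least $v^*-n^{\theta-\delta}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p\le2$, both statements hold even with values in $\{1/2,1\}$ and $b=n+o(n)$.*

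*Proof.* Choose $\ell$, polynomial in the size of the formula, so that $n^{\min\{1/3,\,p-1,\,\delta\}}$ exceeds a sufficiently large constant times $um^3$. Let $\omega=qn^2/(8um^3)$. By Lemmas 4.1 and 4.2, $c(N)-v^*$ is at most $qC_0+\omega/4$ if the formula is satisfiable, and at least $qC_0+3\omega/4$ otherwise. Our choice of $\ell$ also ensures $\omega/4\ge4n^{2-p-\delta}$. An estimate of $v^*$ within $3n^{2-p-\delta}$ therefore decides satisfiability. This proves the first claim for $p\le2$.

For $p>2$, pad the instance to a polynomially larger number $n'$ of items, with $(n')^{-\delta}\le n^{2-p-\delta}$. Give the new items sizes distributed as $\xi_1$ and total value at most $n^{2-p-\delta}$. The optimal value increases by at most that amount, so the same test applies.

Finally, polynomially many simulations estimate the value of a polynomial-time policy within $n^{2-p-\delta}$ with high probability. This gives the claim about policies. □

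## 5 Conclusions

For explicit integer distributions under a $p$-th moment bound, we have identified $\max\{2-p,0\}$ as the optimal exponent of the absolute gap achievable in polynomial time, assuming P ≠ NP. Below the second moment, this limit applies to every polynomially solvable relaxation, including affine and quadratic value function approximations. Above it, aperiodic instances can be solved to within an arbitrarily small fraction of one item's mean size in value.

Three questions remain. At $p=2$, Proposition 2.3 gives a gap of $O(\log n)$, and we do not know whether a constant gap is achievable. For $p>2$ without aperiodicity, Remark 3.7 rules out our reserve policy but not other additive schemes. Lastly, the constants in our schemes are very large, and we have not tested how small a reserve suffices in practice.

## References

[1] A. Arlotto and X. Xie, *Logarithmic Regret in the Dynamic and Stochastic Knapsack Problem with Equal Rewards*, Stochastic Systems **10** (2020), 170–191.

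[2] B. von Bahr and C.-G. Esseen, *Inequalities for the rth Absolute Moment of a Sum of Random Variables, 1 ≤ r ≤ 2*, Annals of Mathematical Statistics **36** (1965), 299–303.

[3] E. Balas and E. Zemel, *An Algorithm for Large Zero-One Knapsack Problems*, Operations Research **28** (1980), 1130–1154.

[4] S.R. Balseiro and D.B. Brown, *Approximations to Stochastic Dynamic Programs via Information Relaxation Duality*, Operations Research **67** (2019), 577–597.

[5] Z. Barak and I. Talgam-Cohen, *Stochastic Knapsack: Semi-Adaptivity Gaps and Improved Approximation*, arXiv:2602.24042, 2026.

[6] A. Bhalgat, *A (2+ε)-Approximation Algorithm for the Stochastic Knapsack Problem*, manuscript, 2011.

[7] A. Bhalgat, A. Goel, and S. Khanna, *Improved Approximation Results for Stochastic Knapsack Problems*, Proceedings of SODA, 2011, pp. 1647–1665.

[8] D. Blado, W. Hu, and A. Toriello, *Semi-Infinite Relaxations for the Dynamic Knapsack Problem with Stochastic Item Sizes*, SIAM Journal on Optimization **26** (2016), 1625–1648.

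[9] D. Blado and A. Toriello, *Relaxation Analysis for the Dynamic Knapsack Problem with Stochastic Item Sizes*, preprint, January 2018.

[10] B.C. Dean, M.X. Goemans, and J. Vondrák, *Approximating the Stochastic Knapsack Problem: The Benefit of Adaptivity*, Mathematics of Operations Research **33** (2008), 945–964.

[11] C. Derman, G.J. Lieberman, and S.M. Ross, *A Renewal Decision Problem*, Management Science **24** (1978), 554–561.

[12] J. Li and W. Yuan, *Stochastic Combinatorial Optimization via Poisson Approximation*, Proceedings of STOC, 2013; arXiv:1211.1149.

[13] G. Lorden, *On Excess over the Boundary*, Annals of Mathematical Statistics **41** (1970), 520–527.

[14] W. Ma, *Improvements and Generalizations of Stochastic Knapsack and Multi-Armed Bandit Algorithms*, Proceedings of SODA, 2014, pp. 1154–1163.

[15] J. Mineka, *A Criterion for Tail Events for Sums of Independent Random Variables*, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete **25** (1973), 163–170.

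[16] B.A. Rogozin, *An Estimate for Concentration Functions*, Theory of Probability and Its Applications **6** (1961), 94–97.

[17] G. Weiss, *Turnpike Optimality of Smith's Rule in Parallel Machines Stochastic Scheduling*, Mathematics of Operations Research **17** (1992), 255–270.

## Appendix A - Proof of Theorem 3.8

Put $\Delta=n^{2-p}$. It suffices to close the gap to $C\epsilon\Delta+o(\Delta)$, because instances with boundedly many items can be solved by (1). In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, are uniform over instances, and may depend on $\epsilon$. Constants $C$ still do not depend on $\epsilon$. Choose rational $\beta,\eta,\zeta,\tau\in(0,1)$, in this order, such that
$$\beta^{2-p}\le\epsilon,\qquad\eta\le\epsilon\beta^p,\qquad\zeta\le\beta,\quad\zeta^{2-p}\le\epsilon\eta^3,\qquad\tau\le\eta,\quad\tau^{p-1}\le\epsilon\zeta^p.$$
If $b<\beta n$, the greedy policy suffices by Proposition 2.3, so assume $b\ge\beta n$.

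Call a size greater than $\zeta n$ a *jump*. A *list* is a sequence $\sigma$ of distinct items with $\mu(\sigma)\le b-\beta n$. Its policy follows $\sigma$ until the list ends or a jump occurs, and then attempts the remaining items greedily. This policy can be evaluated exactly in polynomial time. We construct polynomially many lists, one of which has value at least $v^*-C\epsilon\Delta-o(\Delta)$. The algorithm returns the best of them, and the upper bound is its value plus this error.

**Step 1: an expression for the value.** For a set $U$ and a size vector $a$, define
$$\begin{aligned}\Psi(U,a)&=\sum_{i\in U}r_ia_i+W_a(N\setminus U,b-a(U))-W_a(N,b)\\&=\int_0^1\Big[a(U\cap H_r)+\min\{a(H_r\setminus U),(b-a(U))^+\}-\min\{a(H_r),b\}\Big]dr.\end{aligned}$$
We have $|\Psi|\le a(N)$ and $\Psi\le(a(U)-b)^+$. The function $\Psi$ is 3-Lipschitz in each $a_i$. It changes by at most $3a_i$ when $i$ enters or leaves $U$, and by at most $2\tau a(N)$ when every ratio changes by at most $\tau$. If $a(U)\le b$, then

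$$\Psi(U,a)=-\int_0^1\Big(a(U\setminus H_r)-\big(b-a(H_r)\big)^+\Big)^+dr.\tag{12}$$

A *first stage* is a deterministic adaptive rule that keeps the total mean of its attempted items at most $b-\beta n$ and halts no later than the first jump or failure. If $U$ is its attempted set, (3) gives

$$\mathsf E\big[c(U)+w(N\setminus U,b-A(U))\big]=w(N,b)+\mathsf E\Psi(U,A).\tag{13}$$

For a list $\sigma$, let $\sigma^i$ be its prefix ending at $i$, or the whole list if $i\notin\sigma$. Let $\mu^{i,z}$ be the vector $\mu$ with coordinate $i$ replaced by $z$. Define
$$\mathcal J(\sigma)=\sum_{i\in N}\mathsf E\big[\Psi(\sigma^i,\mu^{i,A_i});A_i>\zeta n\big],$$
$$I_\lambda(\sigma)=\int_{\{r\in[0,1]:\,\sigma\not\subseteq H_r\}}\Big(\mu(\sigma\setminus H_r)-\big(b-\mu(H_r)\big)^++\lambda\eta n\Big)^+dr.$$

Represent $A_i$ as $X_i$ if $\chi_i=0$ and as $J_i$ if $\chi_i=1$, with all these variables independent. Here $\chi_i$ is Bernoulli with mean $q_i=\mathsf P(A_i>\zeta n)$, while $X_i$ and $J_i$ have the law of $A_i$ conditioned on no jump and on a jump, respectively. By (2),

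$$\sum_iq_i=O(n^{1-p}),\qquad\sum_iq_i\,\mathsf E(n+J_i)\le C\zeta^{-p}\Delta.\tag{14}$$

In particular, $\pi_0=\prod_i(1-q_i)=1-o(1)$, and $|\mathcal J(\sigma)|=O(\Delta)$ for every list.

**Lemma A.1.** *Let $\sigma$ be the random list that a first stage attempts when the sizes are $X$. Then*
$$\mathsf E[\mathcal J(\sigma)-I_3(\sigma)]-e_n\le\mathsf E\Psi(U,A)\le\mathsf E[\mathcal J(\sigma)-\pi_0I_{-3}(\sigma)]+e_n,$$
*where $e_n=C\epsilon\Delta+o(\Delta)$. With probability $1-o(1)$, no jump occurs and $|A(U)-\mu(U)|\le\eta n$.*

*Proof.* Extend $\sigma$ to an ordering of $N$ by appending the other items in index order. Let $U_t$ be its first $t$ items, and put
$$D=\max_{t,k}\big|X(U_t\cap\{1,\dots,k\})-\mu(U_t\cap\{1,\dots,k\})\big|.$$
Split $N$ into $m$ intervals of at most $\lceil n/m\rceil$ indices. For each interval, the sum of $X_i-\mathsf EX_i$ over its intersection with $U_t$ is a martingale in $t$. Let $Z$ be the sum of the maximal absolute values of these $m$ martingales.

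We have $\mathsf EX_i^2\le K(\zeta n)^{2-p}$ and $\sum_i|\mu_i-\mathsf EX_i|=O(\Delta)$. A prefix $\{1,\dots,k\}$ splits at most one interval. Doob's inequality and Cauchy–Schwarz therefore give
$$\mathsf EZ^2\le4mK\zeta^{2-p}n\Delta,\qquad D\le Z+K\lceil n/m\rceil+o(n).$$
Since $m$ is arbitrary, $\mathsf ED=o(n)$.

Now take $m=\lceil4K/\eta\rceil$ and $\mathcal G=\{D\le\eta n\}$. For large $n$, outside $\mathcal G$ we have $Z>\eta n/2$. As $X(N)\le Kn+Z$, it follows that

$$\mathsf E[n+X(N);\mathcal G^c]\le\frac{C\,\mathsf EZ^2}{\eta^2n}\le C\epsilon\Delta.\tag{15}$$

Thus $\mathsf P(\mathcal G^c)=o(1)$, which proves the last claim of the lemma.

Because $|\Psi|\le A(N)$, (14) and (15) show that $\mathcal G^c$ contributes at most $C\epsilon\Delta+o(\Delta)$ in absolute value to $\mathsf E\Psi$. Writing $\bar q=\sum_iq_i$, the event of two or more jumps contributes at most $\sum_i(q_i\bar q\,\mathsf EJ_i+K\bar q^2)=o(\Delta)$.

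On $\mathcal G$ with no jump, $U=\sigma$ and $X(U)\le b$. Then (12) gives $I_{-3}(\sigma)\le-\Psi(U,A)\le I_3(\sigma)$. Since $0\le I_{\pm3}\le Cn$, (15) lets us drop the restriction to $\mathcal G$ at a cost of $C\epsilon\Delta$.

On $\mathcal G$ with a single jump at item $i$, we have $U=\sigma^i$. Since $|X_i-\mu_i|\le2D$, the integral formula for $\Psi$ gives $|\Psi(U,A)-\Psi(\sigma^i,\mu^{i,J_i})|\le CD$. These errors total at most $C\bar q\,\mathsf ED=o(\Delta)$. The list $\sigma$ and the event $\mathcal G$ are independent of $(\chi,J)$, and a single jump at $i$ has probability $q_i(1-o(1))$. By (14), these events together contribute $\mathsf E\mathcal J(\sigma)+o(\Delta)$. □

**Step 2: reduction to one list.** Apply Lemma A.1 to a fixed list $\sigma$. By (13) and Proposition 2.3, its policy earns at least

$$w(N,b)+\mathcal J(\sigma)-I_3(\sigma)-C\epsilon\Delta-o(\Delta).\tag{16}$$

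Next, make an optimal policy into a first stage. Halt it at the first jump or failure, or just before its total mean would exceed $b-\beta n$. With probability $1-o(1)$, either no item remains or the remaining capacity is at most $(\beta+\eta)n+K$. By Proposition 2.3, the expected excess of $v$ over $w$ at that time is at most $C\epsilon\Delta+o(\Delta)$.

Let $\sigma$ now be a list maximizing $\mathcal J-\pi_0I_{-3}$. Comparison with the empty list shows that $I_{-3}(\sigma)=O(\Delta)$, so we may replace $\pi_0$ by 1 at a cost of $o(\Delta)$. Hence (13) and Lemma A.1 give

$$v^*\le w(N,b)+\mathcal J(\sigma)-I_{-3}(\sigma)+C\epsilon\Delta+o(\Delta).\tag{17}$$

**Step 3: creating slack.** Remove items from $\sigma$ in increasing order of ratio, until their total mean reaches $7\eta n$ or the list is empty. Call the result $\sigma'$. Whenever $\sigma'\not\subseteq H_r$, all removed items lie outside $H_r$. Thus

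$$I_4(\sigma')\le I_{-3}(\sigma).\tag{18}$$

We compare $\mathcal J(\sigma')$ with $\mathcal J(\sigma)$ term by term.

- Suppose $i$ was not removed and $A_i\le\beta n$. Then (12) applies. Since $(\sigma')^i\subseteq\sigma^i$, the term does not decrease.
- Suppose $i$ was not removed and $A_i>\beta n$. Then $\Psi$ changes by at most $C\eta n$. These changes total at most $C\eta\beta^{-p}\Delta\le C\epsilon\Delta$.
- Suppose $i$ was removed. There are at most $C\eta n$ such items. Each old term is at most $\mathsf E(A_i-\beta n)^+\le K(\beta n)^{1-p}$, for a total of at most $C\epsilon\Delta$. By (12), $\Psi(\sigma',\mu^{i,z})=-I_0(\sigma')$ for every $z$, and this is $O(\Delta)$ in absolute value. So the new terms total $o(\Delta)$.

Therefore

$$\mathcal J(\sigma')\ge\mathcal J(\sigma)-C\epsilon\Delta-o(\Delta).\tag{19}$$

**Step 4: rounding the list.** Divide $(\zeta n,n/\tau]$ into at most $\lceil\tau^{-2}\rceil$ intervals of length at most $\tau n$. Partition the items into *types* so that, within a type, ratios and means differ by at most $\tau$, and the probabilities of each interval differ by at most $\tau^4n^{-p}$. These probabilities are at most $K\zeta^{-p}n^{-p}$, so the number of types is bounded independently of $n$.

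Let $i,j$ have the same type, and let $f$ be 3-Lipschitz with $|f(z)|\le Kn+z$. Discard sizes above $n/\tau$ using (2), and replace $f$ by a constant on each interval. This gives

$$\big|\mathsf E[f(A_i);A_i>\zeta n]-\mathsf E[f(A_j);A_j>\zeta n]\big|\le C(\tau^{p-1}+\tau\zeta^{-p})n^{1-p}\le C\epsilon n^{1-p}.\tag{20}$$

Cut $\sigma'$ into consecutive segments of $\lceil\tau n\rceil$ items, the last possibly shorter. Record the number of items of each type in each segment. From these counts build $\sigma''$ segment by segment, taking the types in a fixed order and always choosing the unused items of highest ratio within a type. There are polynomially many arrays of counts. The algorithm enumerates them and keeps those that produce lists. Our $\sigma''$ is among these: if it is nonempty, then $\mu(\sigma'')\le\mu(\sigma')+\tau n\le\mu(\sigma)$.

For each $r$ and each type, $\sigma''$ has no more items outside $H_r$ than $\sigma'$ does. Thus $\sigma''\not\subseteq H_r$ implies $\sigma'\not\subseteq H_r$, and $\mu(\sigma''\setminus H_r)\le\mu(\sigma'\setminus H_r)+\tau n$. It follows that

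$$I_3(\sigma'')\le I_4(\sigma').\tag{21}$$

Take a type-preserving permutation $\phi$ of $N$ that maps each segment of $\sigma'$ onto the corresponding segment of $\sigma''$. Relabeling by $\phi$ changes each ratio and each mean by at most $\tau$. The sets $(\sigma')^i$ and $\phi^{-1}((\sigma'')^{\phi(i)})$ differ only in items of one segment, and $i$ is not among those items. By the continuity properties in Step 1,
$$\big|\Psi((\sigma')^i,\mu^{i,z})-\Psi((\sigma'')^{\phi(i)},\mu^{\phi(i),z})\big|\le C\tau(n+z).$$
Together with (14) and (20), this gives $|\mathcal J(\sigma'')-\mathcal J(\sigma')|\le C\epsilon\Delta$.

Apply (16) to $\sigma''$ and combine it with (17), (18), (19) and (21). The policy of $\sigma''$ earns at least $v^*-C\epsilon\Delta-o(\Delta)$, as required. □
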